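# Learning Almost All Alternating Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating automata are attractive for learning because they can be far smaller than deterministic ones. Yet the guarantees of $AL^*$ and its relatives are stated in terms of deterministic automata, and under cryptographic assumptions no learner is polynomial in the size of every alternating target. The evidence that succinctness helps comes from experiments on random targets.

We prove that random targets can be learned in time polynomial in their own size. Fix any distribution on monotone gates of bounded fan-in, and wire the transitions of a $k$-state automaton at random, over an alphabet of size between $\log^3 k$ and $\mathrm{poly}(k)$. Our algorithm $VL^*$ learns the language exactly, with probability $1-o(1)$, in polynomial time and from non-adaptive membership queries alone. Except in a degenerate case, where the language is finite or cofinite, it recovers the automaton itself. For non-degenerate gates that branch, we also show that the observation table has superpolynomial rank. On these targets every bound stated in terms of the table's row-index or column-index is therefore superpolynomial.

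## 1 Introduction

A regular language can be given by a deterministic (DFA), non-deterministic (NFA), universal (UFA) or alternating (AFA) finite automaton. The choice matters to a learner, since an AFA may be doubly exponentially smaller than the minimal DFA. The algorithm $L^*$ [Angluin, 1987] learns the minimal DFA from membership and equivalence queries. Building on the residual automata of [Denis *et al.*, 2001], it was extended to NFAs by [Bollig *et al.*, 2009] and to UFAs and AFAs by [Angluin *et al.*, 2015]. The resulting algorithms are $NL^*$, $UL^*$ and $AL^*$. [Berndt *et al.*, 2017] showed that $AL^*$ need not return a residual automaton, and gave a variant $AL^{**}$ that does.

These algorithms may return small automata, but their cost is bounded in terms of the number of distinct rows or columns of the complete observation table. Learning multiplicity automata [Beimel *et al.*, 2000] replaces these numbers by the rank of the table. What one would like is a cost polynomial in the size of the alternating target. In the worst case this is impossible under cryptographic assumptions, already for NFAs [Angluin and Kharitonov, 1995].

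The case for alternation was therefore made empirically. [Angluin *et al.*, 2015] generated random targets of each type and found that, roughly, the matching algorithm does best. Later experiments use the random NFAs of [Tabakov and Vardi, 2005], as in [van Heerdt *et al.*, 2017], or random AFAs [Dhayalkar, 2026]. The question behind these experiments is whether a *typical* alternating automaton can be learned in time polynomial in its own size.

We answer this question affirmatively for polylogarithmic and larger alphabets, and for every distribution on monotone gates of bounded fan-in (Theorem 2). Random NFAs and UFAs of bounded degree are special cases. We also show that the table of such a target typically has superpolynomial rank (Theorem 1), so the result does not follow from the bounds above. We do not settle the case of a fixed alphabet, which is the one used in the experiments.

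The closest earlier results concern deterministic targets. Almost all DFAs can be recovered from the labels of all short words [Trakhtenbrot and Barzdin', 1973], and typical DFAs can be learned in various passive models [Freund *et al.*, 1997; Angluin and Chen, 2015; Cheng, 2026]. In a DFA a word leads to one state, whereas in an AFA it leads to a formula over many states. [Carayol *et al.*, 2024] showed that one added transition already gives a random DFA a superpolynomial determinization, with probability bounded away from zero. We know of no earlier polynomial-time algorithm that exactly learns sparse random NFAs or AFAs from membership and equivalence queries.

Our algorithm does not rely on residuality. It represents a state $q$ by a *weighted vote* among rows whose formulas mention $q$. One such row says little about $q$, but the vote reveals whether $q$ accepts a given short word. The voters are found by measuring correlations between rows.

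Several ingredients come from elsewhere. Correlations are used to find hidden units of random networks in [Arora *et al.*, 2014a], and unique intersections of supports name hidden elements in [Arora *et al.*, 2014b]. Our analysis of the vote follows the second-moment method for broadcasting on trees [Evans *et al.*, 2000]. The density recursion is the amplification function of [Valiant, 1984]; see also [Machta *et al.*, 2011].

## 2 Random Alternating Automata

### Alternating Automata

An AFA is a tuple $(\Sigma,Q,q_0,\delta,F)$ in which each $\delta(q,\sigma)$ is a monotone Boolean function of the states, possibly constant. A *configuration* is a vector $x\in\{0,1\}^Q$, and its *density* is its fraction of ones. We regard $F$ as a configuration. Define
$$f_\sigma(x)(q)=\delta(q,\sigma)(x),\qquad f_{uv}=f_u\circ f_v,\qquad x_v=f_v(F).$$
Then $x_v(q)=1$ iff $v$ is accepted from $q$. We write $[q,w]$ for the function $x\mapsto f_w(x)(q)$, and $[w]$ for $[q_0,w]$. A membership query returns $\mathrm{MQ}(uv)=[u](x_v)$.

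### Random Automata

Fix $r\ge2$ and a distribution $\mu$ on *gates*, that is, monotone functions $\{0,1\}^r\to\{0,1\}$. A gate may ignore some arguments. We assume that $\mu$ gives positive probability to a non-constant gate, since otherwise the first letter of a word decides its membership.

**Definition 1.** *A* random $\mu$-automaton *has $Q=\{1,\dots,k\}$, a fixed initial state and a uniformly random $F$. Independently for each $q$ and $\sigma$, it has $\delta(q,\sigma)=G(s_1,\dots,s_r)$, where $G$ is drawn from $\mu$ and the* arguments *$s_i$ are independent uniform states.*

Throughout, $\log^3k\le|\Sigma|\le k^{O(1)}$, and logarithms are natural unless indicated. "With high probability" (whp) means with probability $1-o(1)$ as $k\to\infty$. Asymptotic estimates may depend on $\mu$, but are uniform over states, words and configurations.

The *tree* of $(q,w)$ is the complete $r$-ary tree of depth $|w|$ obtained by unfolding $\delta$. Its nodes are labelled by states, and its internal nodes also carry gates. It computes $[q,w](x)$ when each leaf labelled $s$ has value $x(s)$. Let $V(q,w)$ be its set of leaf labels. When $q$ is omitted, it is $q_0$. A node is *pivotal* if changing its value alone changes the value of the root. An *ideal tree* has no labels, and its gates are independent draws from $\mu$.

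Let $g(p)$ be the probability that a random gate outputs 1 on independent bits of mean $p$. Put $p_0=1/2$ and $p_{j+1}=g(p_j)$. Since $g$ is increasing, the $p_j\in(0,1)$ converge monotonically to a fixed point $p_\infty$.

**Definition 2.** *The distribution $\mu$* collapses *if $p_\infty\in\{0,1\}$ and $g'(p_\infty)=0$.*

**Example 1.** *If the gate is $s_1\wedge s_2$ or $s_1\vee s_2$ with equal probability, then $g(p)=p$ and $\mu$ does not collapse. If all gates are disjunctions we obtain random NFAs, and $\mu$ does not collapse provided that a disjunction of at most one argument has positive probability. Conjunctions give UFAs in the same way. The single gate $(s_1\wedge s_2)\vee(s_3\wedge s_4)$ collapses.*

Collapsing gates produce trivial languages unless the alphabet is large.

**Claim 1.** *Suppose that $\mu$ collapses and $|\Sigma|\le k^{O(1/\log\log k)}$. Let $\nu=\lceil2\log_2\log k\rceil$. Whp all words of length at least $2\nu$ are accepted, or all are rejected.*

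*Proof.* By duality assume $p_\infty=0$. Since $g(0)=g'(0)=0$, a gate needs at least two true arguments to be true. Hence $p_{j+1}\le r^2p_j^2$, and $p_\nu=k^{-\omega(1)}$. View each argument of $\delta(q,\sigma)$ as an edge leaving $q$. There are only $k^{O(1)}$ words of length $2\nu$, so union bounds give the following whp.

1. No state accepts a word of length $\nu$ by a tree whose labels are all distinct. Each such event has probability at most $p_\nu$.
2. For some constant $c$, the edges used by any state on any word of length $2\nu$ form an out-tree with at most $c$ extra edges. Indeed, each of the polylogarithmically many edges returns to a known state with probability at most $k^{-1+o(1)}$.
3. No set of $n\le k^{0.1}$ states spans more than $3n/2$ edges. For each $n$ this fails with probability at most $(ek/n)^n(er|\Sigma|n/k)^{3n/2}\le k^{-n/3}$.

Suppose that $x_{uv}(q)=1$ with $|u|=|v|=\nu$. In the tree of $(q,uv)$, let $X_j$ be the labels at depth $j$ that are reached along true nodes, and let $B_j=X_0\cup\dots\cup X_j$. Each state in $B_j$ sends two edges into $B_{j+1}$. By item 3, $|B_{j+1}|\ge\frac43|B_j|$, so $|X_\nu|\ge\frac13(\frac43)^{\nu-1}>c\nu$.

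Each $s\in X_\nu$ accepts $v$. If the tree of $(s,v)$ repeats a label, then it uses an extra edge, so $s$ is an ancestor in the out-tree, at distance less than $\nu$, of the tail of an extra edge. There are at most $c\nu$ such states, and any other $s\in X_\nu$ contradicts item 1. Thus $x_w=\mathbf 0$ whenever $|w|=2\nu$. Finally, $f_\sigma(\mathbf 0)=\mathbf 0$. □

**Succinctness.** The *complete observation table* is the matrix $(\mathrm{MQ}(uv))_{u,v\in\Sigma^*}$. Its numbers of distinct rows and columns, the *row-index* and *column-index*, are the sizes of the minimal DFAs for the language and its reversal. Both are at least its rank.

**Theorem 1.** *Suppose that $\mu$ does not collapse and gives positive probability to a gate depending on at least two arguments. For every constant $c$, whp the complete observation table of a random $\mu$-automaton has real rank greater than $k^c$.*

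The proof is in Section 4. On these targets $L^*$ needs superpolynomial time in either reading direction, as does any learner that outputs a real multiplicity automaton.

## 3 Learning Random Alternating Automata

We use Hoeffding's inequality and three other standard facts.

- A sum of independent terms in $[0,M]$ with mean $\lambda$ exceeds $R$ with probability at most $(e\lambda/R)^{R/M}$ (Chernoff; we also use the usual lower tail).
- A function of independent variables that changes by at most $c_i$ with its $i$-th variable deviates from its mean by $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\sum c_i^2)$ [McDiarmid, 1989].
- Monotone functions of independent bits have non-negative covariance [Harris, 1960].

**Blocks.** If $\mu$ does not collapse, put
$$b=\lceil\log k\sqrt{\log\log k}\rceil,\qquad t=\lceil1.1\log k/\log b\rceil.$$
If it collapses, put $t=\lfloor\log\log k/(8\log r)\rfloor$ and $b=\lceil k^{1.1/t}\rceil$. In both cases $b^t=k^{1.1+o(1)}$, while $b$ and $2^{O(t)}$ are $k^{o(1)}$.

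A *block* is a set of words $\Sigma_1\Sigma_2\cdots\Sigma_t$, where the *layers* $\Sigma_i$ are disjoint sets of $b$ letters. Different blocks always use disjoint letters, so their transitions are independent. Averages over a block are uniform.

**Densities.** Whp $F$ has density $1/2\pm k^{-0.4}$, and we fix such an $F$. If $x$ has density $p$ and is independent of the transitions on $\sigma$, then the bits of $f_\sigma(x)$ are independent with mean $g(p)$. In particular, the configurations $x_\sigma$ are independent samples from one product distribution $\pi$, of mean $p_1\pm O(k^{-0.4})$. Variances and covariances of functions of a configuration refer to $\pi$.

The function $g$ is $r$-Lipschitz. Applying Hoeffding's inequality once per letter gives the following *density estimate*. If $w$ consists of $O(t)$ distinct letters and $x\sim\pi$ is independent of their transitions, then $f_w(x)$ has density $p_{|w|+1}\pm k^{-0.4+o(1)}$, except with probability $\exp(-k^{\Omega(1)})$.

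**Collisions.** Consider a bounded number of trees for words of one block, or of one concatenation of boundedly many blocks. Generate them level by level, drawing each transition when it is first needed. A *collision* is a drawn argument equal to one drawn earlier at the same level. There are $k^{o(1)}$ draws, so for constant $c$ the probability of at least $c$ collisions is at most $k^{-c+o(1)}$. The drawn gates are independent of the collisions. Given which leaves have equal labels, the labels are uniformly random distinct states.

**Claim 2.** *There are a position $a\le r$ and a number $\gamma=\gamma(k)$, with $\gamma^t=k^{-o(1)}$ and $b\gamma^d/\log k\to\infty$ for every constant $d$, such that the following holds. Evaluate an ideal tree of depth $1\le j\le t$ on at most four independent leaf assignments, each consisting of independent bits with a mean in $\{p_0,\dots,p_{t+1}\}$. With probability at least $\gamma$, the $a$-th child of the root is pivotal in all the evaluations. If $\mu$ does not collapse, $\gamma$ is a constant that works for every depth.*

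*Proof.* Given the gates below one child, let $\Phi(p)$ be the probability that this child is true when the leaves have mean $p$. This function is non-decreasing, and $\mathbb E\Phi(p_i)=p_{i+j-1}$. If $p_i$ is the smallest mean used, the child is true in all evaluations with probability at least $\mathbb E\Phi(p_i)^4\ge p_{i+j-1}^4$. Dually, it is false in all with probability at least $(1-p_{i'+j-1})^4$, where $p_{i'}$ is the largest mean. Different children are independent.

Take a non-constant gate $G$ in the support, a position $a$, and values of the other arguments that make $a$ pivotal. We may take $\gamma=\mu(G)\beta^{4r}$, where $\beta$ is a lower bound on all the $p_i$ and $1-p_i$ involved. If $0<p_\infty<1$, then $\beta$ can be constant. If $\mu$ collapses, the inequalities $g(p)\ge\mu(G)p^r$ and $1-g(p)\ge\mu(G)(1-p)^r$ give $\beta\ge\exp(-O(r^{2t}))\ge\exp(-O(\log^{1/4}k))$. This suffices, since then $\log b=\Theta(\log k/\log\log k)$.

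Suppose now that $p_\infty=0$ and $g'(0)>0$. Some gate $G$ in the support has a position that is pivotal when all other arguments are false. All $p_i\le1/2$, so $\gamma=\mu(G)2^{-4r}$ works. The remaining case is dual. □

**Claim 3.** *Whp a block $W$ satisfies the following for all states $s'$.*

*(a) For every $s$, $\Pr_{w\in W}[s'\in V(s,w)]\le10k^{-1/2}$.*

*(b) For every $w\in W$, at most $k^{o(1)}$ states $s$ have $s'\in V(s,w)$.*

*Proof.* (a) Fix $s$. Let $n_j(s')$ be the average over $w$ of the number of nodes labelled $s'$ at depth $j$ in the tree of $(s,w)$. Given the first $j$ layers, $n_{j+1}(s')$ has mean $r^{j+1}/k$ and is a sum of independent terms bounded by $M=\max(\|n_j\|_\infty/b,\,k^{-1/2})$. It exceeds $10M$ with probability at most $k^{-5+o(1)}$. A union bound and induction give $\|n_t\|_\infty\le\max((10/b)^t,10k^{-1/2})$.

(b) Fix $w$ and $s'$, and expose the letters of $w$ from last to first. If $n$ states lead to $s'$ on the current suffix, the number that do so after prepending a letter is binomial with mean at most $rn$. It exceeds $6rn+\log^2k$ with probability at most $2^{-\log^2k}$. After $t$ steps the bound is $2^{O(t)}\log^2k$. □

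The next claim says that the trees of a block are not all nearly constant.

**Claim 4.** *Let $d$ be a constant. Let $W$ be a block or, if $\mu$ does not collapse, a concatenation of boundedly many blocks. Whp, for all distinct $s_1,\dots,s_d$,*
$$\mathbb E_{w\in W}\prod_{i=1}^d\mathrm{Var}[s_i,w]\ge k^{-o(1)}.$$

*Proof.* Call $(w,x)$ *live* for $(s_1,\dots,s_d)$ if each tree $(s_i,w)$ has a pivotal leaf at $x$. Let $A_j$ be the minimum, over tuples of distinct states, of the probability that $(w,x)$ is live, where $w$ ranges over the last $j$ layers and $x\sim\pi$. Thus $A_0=1$. We show inductively that $A_{j+1}\ge\gamma^{2d}A_j/18$, so that all $A_j\ge k^{-o(1)}$.

Expose the last $j$ layers. By the density estimate and Markov's inequality, we may assume that $f_w(x)$ has density $p_{j+1}\pm k^{-1/3}$ outside a set of pairs $(w,x)$ of measure $1/k$.

Fix a tuple and a letter $\tau$ of the preceding layer. First draw the $a$-th arguments $s_i'$ of the transitions $\delta(s_i,\tau)$. They are distinct with probability $1-o(1)$. Take a pair $(w,x)$ that is live for $(s_i')$ and has the right density. By Claim 2, the gates and remaining arguments make position $a$ pivotal in all $d$ transitions with probability at least $(1-o(1))\gamma^d$. In that case $(\tau w,x)$ is live for $(s_i)$.

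Hence, with probability at least $\gamma^d/3$, the letter $\tau$ preserves a $\gamma^d/3$ fraction of the live pairs. The letters are independent, so at least $b\gamma^d/6$ of them do so, except with probability $k^{-\omega(1)}$. A union bound over tuples completes the induction.

For $w\in W$, let $a_w$ be the probability over $x$ that $(w,x)$ is live. By monotonicity, if a leaf labelled $s$ is pivotal, then flipping the variable $x(s)$ also changes the root. So $[s_i,w]$ has a variable whose flip changes its value with probability $I\ge r^{-|w|}a_w$. Its covariance with that variable is $\rho(1-\rho)I$, where $\rho$ is the mean of $\pi$. By Cauchy–Schwarz its variance is at least $\rho(1-\rho)I^2$. The product of the variances is thus at least $k^{-o(1)}a_w^{2d}$, and Jensen's inequality finishes the proof. □

### 3.1 Voting on a State

For a block $U$ and a quantity $X$ depending on a word $u\in U$ and a leaf $\ell$ of its tree, write
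$$\langle X\rangle_q=\frac k{|U|}\sum_{u\in U}\ \sum_{\ell\text{ labelled }q}X(u,\ell).$$
Let $P_{u,\ell}(y)$, or simply $P(y)$, indicate that $\ell$ is pivotal at the configuration $y$. Let $\Phi_u(p)$ be the probability that the tree of $u$ is true when its leaves, regardless of their labels, receive independent bits of mean $p$.

For $h\in\{0,1,2\}$, call $(y_1,y_2,y_3,x)$ *$h$-typical* if their four bits at a uniform state are within total variation distance $k^{-1/3}$ of independent bits with means $p_{t+1},p_{t+1},p_{t+1},p_h$.

**Claim 5.** *There are numbers $\kappa,\kappa_0,\kappa_1,\kappa_2\in[\gamma^t,r^t]$ with the following property. Fix a state $q$ and an $h$-typical tuple. Put $\Pi=P(y_1)P(y_2)P(y_3)$ and $\xi=[u](x)-\Phi_u(p_h)$. With norms taken over the transitions of $U$,*
$$\|\langle\Pi\rangle_q-\kappa\|_2=o(\kappa),\qquad
\|\langle\Pi\xi\rangle_q-\kappa_h(x(q)-p_h)\|_2=o(\kappa_h).$$
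*The first estimate also holds, with another $\kappa'\in[\gamma^t,r^t]$, for $\Pi=P(y)$ and any $y$ of density $p_{t+1}\pm k^{-1/3}$.*

*Proof.* We prove the estimate for $\Pi\xi$. The others follow by omitting $\xi$ and the unused configurations throughout.

For $1\le n\le t$, let $\beta_n$ be the expected number of children of the root that are pivotal in all four evaluations of an ideal tree of depth $t-n+1$, with the four means above. By Claim 2, $\gamma\le\beta_n\le r$. Put $\kappa_h=\prod_n\beta_n$. A leaf is pivotal iff every node on its path is pivotal for its parent. In an ideal tree these $t$ events involve disjoint gates and leaves, so they are independent.

*First moment.* A given leaf $\ell$ has label $q$ with probability $1/k$. Given this, the gates and the bits at the other leaves are within total variation distance $k^{-1/3+o(1)}$ of an ideal tree with independent bits. In that model, averaging $\xi$ over the $x$-bits of the other leaves gives $x(q)-p_h$ times the probability that $\ell$ is pivotal in the $x$-evaluation. Summing over $\ell$ gives
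$$\mathbb E\langle\Pi\xi\rangle_q=\kappa_h(x(q)-p_h)\pm k^{-1/3+o(1)}.$$

*Second moment.* Expand the square as a sum over $(u,\ell)$ and $(u',\ell')$. The terms with $u=u'$ contribute at most $kr^{2t}/|U|=k^{-0.1+o(1)}$.

Let $u\ne u'$ have a longest common prefix of length $i$. Their trees coincide down to the labels at depth $i$, and then use different transitions. So both leaves can have label $q$ only if a collision occurs below depth $i$. The event that $\ell$ has label $q$ and there are two or more collisions has probability at most $k^{-3+o(1)}$. In total it contributes at most $k^{-1+o(1)}$.

Suppose there is exactly one collision, at depth $t-j>i$. Further common labels can occur only below the two colliding nodes, along equal letters and equal positions. These nodes must therefore be the ancestors of $\ell$ and $\ell'$. Moreover, $u,u'$ must agree in their last $j$ letters, and the two paths in their last $j$ steps. For given $j$, this event together with $\ell$ having label $q$ has probability at most $k^{-2}$.

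Given the event, we have two trees that share their top $i$ levels of gates and one subtree of depth $j$. Up to total variation distance $k^{-1/3+o(1)}$, they are otherwise ideal, with independent bits at all distinct leaves other than $\ell,\ell'$.

Condition on the gates and the $y$-bits. In the $x$-evaluation, let $\zeta$ be the value of the shared subtree, and let $I,I'$ be the probabilities that its root is pivotal in the two trees. Let $\phi$ be the probability that this subtree is true on independent bits of mean $p_h$. Given $\zeta$, the variables $\xi,\xi'$ are independent, with means $I(\zeta-\phi)$ and $I'(\zeta-\phi)$. Hence
$$\mathbb E[\xi\xi']=II'\,\mathbb E(\zeta-\phi)^2\in[0,II'].$$
For $j=0$ this equals $II'(x(q)-p_h)^2$.

If $i=j=0$, the two trees are independent, and these terms contribute at most $\kappa_h^2(x(q)-p_h)^2$.

For other $(i,j)$, note that $II'$ is the probability that the shared subtree is pivotal in both $x$-evaluations. Keep only the requirement that steps $i+1,\dots,t-j$ of both paths are pivotal in all four evaluations. These $2(t-i-j)$ events are independent. Summing over $\ell,\ell'$ gives at most
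$$r^{2i+j}\prod_{i<n\le t-j}\beta_n^2\le\kappa_h^2(r/\gamma)^{2(i+j)}.$$
At most a $b^{-i-j}$ fraction of the pairs $(u,u')$ have the required prefix and suffix. Altogether,
$$\mathbb E\langle\Pi\xi\rangle_q^2\le\kappa_h^2\Big((x(q)-p_h)^2+\sum_{(i,j)\ne(0,0)}\Big(\frac{r^2}{b\gamma^2}\Big)^{i+j}\Big)+k^{-0.1+o(1)}.$$
The sum is $o(1)$ and $\kappa_h\ge k^{-o(1)}$. Together with the first moment, this proves the claim. □

### 3.2 Finding the Voters

The learner sees neither labels nor pivotal leaves. We now obtain suitable weights from queries.

A *probe* consists of a block $W$, two letters $e,e'$, and $\lceil\log k\rceil$ further blocks whose words are called *tags*. A *kit* consists of three probes and $\lceil\log k\rceil$ further blocks whose words are called *voters*. All these parts use disjoint letters. For a voter $u$ and a tag $z$, using the probe of $z$, define
$$C(u,z)=\tfrac12\,\mathbb E_{w\in W}\big(\mathrm{MQ}(uwe)-\mathrm{MQ}(uwe')\big)\big(\mathrm{MQ}(zwe)-\mathrm{MQ}(zwe')\big).$$
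Put $C^*(u,z)=\mathbb E_w\mathrm{Cov}([uw],[zw])\ge0$.

**Claim 6.** *Let $W$ satisfy Claim 3.*

*(a) Whp $|C(u,z)-C^*(u,z)|\le k^{-0.2}$ for all voters $u$ and tags $z$.*

*(b) Fix Boolean functions $\psi_w$, $w\in W$, each depending on $k^{o(1)}$ coordinates. Let $u$ belong to another block. Conditional on a given leaf $\ell$ having label $q$, the expected absolute difference, over the transitions of that block, between*
$$\mathbb E_w\mathrm{Cov}([uw],\psi_w)\quad\text{and}\quad\mathbb E_{w,\,x\sim\pi}\big[\mathrm{Cov}([q,w],\psi_w)\,P_{u,\ell}(f_w(x))\big]$$
*is at most $k^{-1+o(1)}$.*

*Proof.* (a) Fix all transitions except those on $e,e'$. Then $C$ is a function of the independent bits of $x_e,x_{e'}$, with mean $C^*$. Changing a bit at $s$ changes $C$ by at most $\Pr_w[s\in V(uw)\cup V(zw)]$. These numbers are at most $k^{-1/2+o(1)}$ by Claim 3(a), and they sum to at most $2r^{2t}$. McDiarmid's inequality bounds the failure probability for one pair by $\exp(-k^{0.1-o(1)})$.

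(b) Fix $w$. By Claim 3(b), for only $k^{o(1)}$ states $s$ does $V(s,w)$ meet $V(q,w)$ or the coordinates of $\psi_w$. With probability $1-k^{-1+o(1)}$, no leaf other than $\ell$ has such a label. In that case
$$[uw](x)=A(x)+[q,w](x)\,P_{u,\ell}(f_w(x)),$$
where $A$ is the value of the tree with $\ell$ set to 0. The pair $(A,P_{u,\ell}\circ f_w)$ is independent of $([q,w],\psi_w)$, so the two terms for this $w$ are equal. □

For a tag $z$, put
$$c_z(s,w)=\mathrm{Cov}([s,w],[zw])\ge0,\qquad c_z(s)=\mathbb E_wc_z(s,w),$$
$$S_z=\{s:\Pr\nolimits_w[V(s,w)\cap V(zw)\ne\emptyset]\ge k^{-0.02}\}.$$
By Claim 3(b), these probabilities sum to $k^{o(1)}$ over $s$, so $|S_z|\le k^{0.02+o(1)}$. Also, $c_z(s)<k^{-0.02}$ outside $S_z$. A *triple* $\mathbf z=(z_1,z_2,z_3)$ consists of one tag from each probe.

**Claim 7.** *Whp a kit has the following properties.*

*(a) For every triple, $|S_{z_1}\cap S_{z_2}\cap S_{z_3}|\le1$.*

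*(b) For every state $q$, each probe has a tag with $c_z(q)\ge k^{-o(1)}$.*

*Proof.* (a) Apply one permutation of $Q$ to the arguments in the last layer of the tag's block and to the source states in the first layer of $W$. This preserves the distribution and permutes $S_z$. So the probability that $S_z$ obeys its size bound and contains two given states is at most $k^{-1.96+o(1)}$. The three probes are independent. A union bound over $k^{3.3+o(1)}$ triples and $k^2$ pairs gives $k^{5.3-5.88+o(1)}=o(1)$.

(b) Fix $W$ satisfying Claims 3 and 4, and such that $f_w(x)$ has density $p_{t+1}\pm k^{-1/3}$ outside a set of pairs $(w,x)$ of measure $1/k$. Consider one block of tags. By Claim 6(b) with $\psi_w=[q,w]$, the quantity $\langle c_u(q)\rangle_q$ is within $k^{-1+o(1)}$, in $L^1$, of
$$\mathbb E_{w,x}\big[\mathrm{Var}[q,w]\,\langle P(f_w(x))\rangle_q\big].$$
By Claims 5 and 4, with probability $1-o(1)$ it is therefore $(1\pm o(1))\kappa'\,\mathbb E_w\mathrm{Var}[q,w]\ge k^{-o(1)}$. Since $\mathbb E\langle1\rangle_q=r^t$, also $\langle1\rangle_q\le r^t\log k$ with probability $1-o(1)$. The block then contains a suitable tag. All $\lceil\log k\rceil$ independent blocks fail with probability $k^{-\omega(1)}$. □

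Let $C^+(u,z)=C(u,z)$ if this is at least $k^{-0.01}$, and let it be 0 otherwise. For a triple $\mathbf z$ and a block $U$ of voters, define
$$\lambda(u)=\prod_{i=1}^3C^+(u,z_i),\qquad N=\frac k{|U|}\sum_{u\in U}\lambda(u),\qquad Z(x)=\frac k{|U|}\sum_{u\in U}\lambda(u)\,[u](x).$$
The triple is a *name* if the median of $N$ over the voter blocks is at least $k^{-0.005}$. Let $D(x,x')$ be the median of $Z(x)-Z(x')$ over these blocks.

A *test set of level $h$*, for $h\in\{0,1,2\}$, is a polynomial-size set $X$ of configurations such that:

- $X$ is independent of the transitions on the kit's letters;
- every $x\in X$ has density $p_h\pm k^{-0.4+o(1)}$;
- every state takes both values on $X$.

The procedure $\mathit{Read}(\mathbf z,X)$ assigns 1 to $x\in X$ if
$$\max_{x'\in X}D(x,x')>\tfrac12\max_{x',x''\in X}D(x'',x'),$$
and assigns 0 otherwise.

**Claim 8.** *Let $X$ be a test set. Whp the following hold. For every name $\mathbf z$, the set $\bigcap_iS_{z_i}$ consists of one state $q$, and $\mathit{Read}(\mathbf z,X)$ returns $x(q)$ for all $x\in X$. Every state has a name.*

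*Proof.* Let $\omega=(w_i,x_i)_{i\le3}$, where $w_i$ is uniform in the block $W$ of probe $i$ and $x_i\sim\pi$, all independently. Put $y_i=f_{w_i}(x_i)$. Given everything except the transitions on the first letters of the $w_i$, all bits of the $y_i$ are independent. By the density estimate and the inequalities of Hoeffding and Markov, whp for every $x\in X$ the tuple $(y_1,y_2,y_3,x)$ is $h$-typical outside a set of $\omega$ of measure $1/k$. Fix $X$ and the blocks of the probes so that this and Claims 3 and 7 hold.

Fix a triple. If its sets have a common state $q$, put $c(\omega)=\prod_ic_{z_i}(q,w_i)\ge0$ and
$$\alpha=\mathbb E_\omega c(\omega)=\prod_ic_{z_i}(q),\qquad
\lambda^*(u)=\sum_{\ell\text{ labelled }q}\mathbb E_\omega\Big[c(\omega)\prod_iP_{u,\ell}(y_i)\Big].$$
Otherwise put $\alpha=0$ and $\lambda^*=0$.

*The measured weights are close to $\lambda^*$.* Assume the event of Claim 6(a). Suppose first that $V(u)$ contains no common state of the three sets, so that $\lambda^*(u)=0$. If $V(u)$ misses some $S_{z_i}$, then $C^*(u,z_i)\le r^tk^{-0.02}$, and $\lambda(u)=0$. So an error requires two different states of $\bigcup_iS_{z_i}$ in $V(u)$. This has probability at most $k^{-1.96+o(1)}$.

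The other case is that some leaf has label $q$, which for each leaf has probability $1/k$. Given this, that leaf is the only one with probability $1-k^{-1+o(1)}$. We have $|C^+-C^*|\le2k^{-0.01}$, and Claim 6(b) with $\psi_w=[z_iw]$ applies to each of the three factors $C^*$.

Hence $|\lambda(u)-\lambda^*(u)|$ is bounded by a random variable of mean at most $k^{-1.01+o(1)}$ that depends only on the transitions of $U$.

*The weights $\lambda^*$ give a correct vote.* Define $N^*$ and $Z^*$ using $\lambda^*$ in place of $\lambda$. They vanish if there is no common state. Otherwise, in the notation of Claim 5,
$$N^*=\mathbb E_\omega[c(\omega)\langle\Pi\rangle_q],\qquad Z^*(x)=B+\mathbb E_\omega[c(\omega)\langle\Pi\xi\rangle_q].$$
Here $B=\frac k{|U|}\sum_u\lambda^*(u)\Phi_u(p_h)$ is the same for all $x\in X$. Apply Claim 5 to each typical $\omega$ and use the triangle inequality. The atypical $\omega$ contribute at most $k^{-1+o(1)}$ in $L^1$. By Markov's inequality, for given $x,x'$ the estimates
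$$N=\kappa\alpha(1\pm o(1))\pm k^{-0.009},$$
$$Z(x)-Z(x')=\kappa_h\alpha\big(x(q)-x'(q)\pm o(1)\big)\pm k^{-0.009}$$
follow from the event of Claim 6(a) and an event of probability $1-o(1)$ that depends only on $U$.

The latter events are independent across voter blocks, so half of them fail with probability $k^{-\omega(1)}$. Whp the medians therefore satisfy these estimates for all triples and all $x,x'$.

A name must then have $\alpha\ge k^{-0.005-o(1)}$. In particular it has a common state $q$, and $D(x,x')=\kappa_h\alpha(x(q)-x'(q)\pm o(1))$. Since $q$ takes both values on $X$, $\mathit{Read}$ is correct. Finally, Claim 7(b) gives every $q$ a triple with common state $q$ and $\alpha\ge k^{-o(1)}$. That triple is a name. □

### 3.3 The learning algorithm

The algorithm sets aside a set $\Gamma$ of $b$ letters and two kits, all disjoint. Two kits are used so that every letter lies outside one of them. This requires $O(bt\log k)$ letters, which is $o(\log^3k)$ if $\mu$ does not collapse and at most $b^2$ if it does. The *signature* of a state $q$ is $(x_\tau(q))_{\tau\in\Gamma}$.

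**Algorithm 1:** $VL^*$

**oracle:** MQ  **methods:** $\mathit{Read}$

1. If $\mu$ collapses and $|\Sigma|<b^2$, query all words of length at most $2\nu$. Return a DFA for the finite or cofinite language they determine by Claim 1.
2. For each kit, compute all $C(u,z)$ and list the names.
3. Apply $\mathit{Read}$ to each name and $X_1=\{x_\tau:\tau\in\Gamma\}$. Create one state for each signature obtained. The initial state is $(\mathrm{MQ}(\tau))_{\tau\in\Gamma}$.
4. For each kit, apply $\mathit{Read}$ to its names and $X_2=\{x_{\sigma\tau}:\sigma\text{ outside the kit},\ \tau\in\Gamma\setminus\{\sigma\}\}$.
5. For each $q$ and $\sigma$, search for a gate and $r$ arguments whose value at $x_\tau$ is $x_{\sigma\tau}(q)$ for all $\tau\in\Gamma\setminus\{\sigma\}$. Let this be $\delta(q,\sigma)$.
6. Let $x^\circ$ indicate the $\lfloor k/2\rfloor$ states with lexicographically smallest signatures. Apply $\mathit{Read}$ to the names of one kit and $X_0=\{F,x^\circ,\mathbf 1-x^\circ\}$. This gives $F$. Return the automaton.

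The values $[u](x_v)$ needed by $\mathit{Read}$, including those for $F=x_\epsilon$, are the answers $\mathrm{MQ}(uv)$. The values at $x^\circ$ and $\mathbf 1-x^\circ$ are computed from the transitions found in step 5. If a step cannot be completed, the algorithm returns an arbitrary automaton.

**Theorem 2.** *Fix any distribution $\mu$ on monotone gates of bounded fan-in, and let $\log^3k\le|\Sigma|\le k^{O(1)}$. Given $k$ and $\Sigma$, the deterministic algorithm $VL^*$ runs in time polynomial in $k$ and asks only non-adaptive membership queries of length $o(\log k)$. Whp over a random $\mu$-automaton, it returns an automaton for exactly the target language.*

*If $\mu$ does not collapse, or if $|\Sigma|\ge k^\varepsilon$ for a constant $\varepsilon>0$, then whp it returns the target itself, up to renaming states and writing transitions in equivalent form. In these cases it asks $k^{2.2+o(1)}+|\Sigma|k^{1.1+o(1)}$ queries.*

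*Proof.* If step 1 applies, then $|\Sigma|\le k^{O(1/\log\log k)}$. It asks polynomially many queries and is correct whp by Claim 1. It does not apply under the hypotheses of the second paragraph. We show that the remaining steps recover the target.

The configurations $x_\tau$, $\tau\in\Gamma$, are $b=\omega(\log k)$ independent samples from $\pi$. Hence whp, on every set of $2r$ states, each bit pattern appears in at least two of them. This has two consequences. Signatures are distinct and non-constant. Also, two functions of at most $r$ states each that agree on all but one of the $x_\tau$ are equal.

Whp every state has a non-constant transition on some letter outside each kit, since at least $b$ letters are available. So every state takes both values on $X_2$, as it does on $X_1$ and $X_0$. These sets have the required densities, and they are determined by $F$ and letters outside the kit. Thus $X_h$ is a test set of level $h$.

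By Claim 8, step 3 creates exactly the $k$ true states and matches the names of the two kits. Step 4 obtains all the values needed in step 5. The true transition passes the test in step 5, and any candidate that passes is the same function. The simulated values in step 6 are therefore correct, and Claim 8 yields $F$.

The queries have the forms $uwe$, $uwe'$, $zwe$, $zwe'$, $u\sigma\tau$, $u\tau$, $u$ and $\tau$. They are fixed in advance, have length at most $2t+1$, and number as stated. There are $k^{3.3+o(1)}$ triples, and step 5 examines $O(k^r)$ candidates per transition, so the running time is polynomial. □

## 4 The Rank of the Observation Table

We use the inequality $\mathrm{rank}\,M\ge(\mathrm{tr}\,M)^2/\|M\|_F^2$ for a non-zero real square matrix, where $\|\cdot\|_F$ is the Frobenius norm. It follows from Cauchy–Schwarz applied to the singular values; see [Alon, 2009] for this method.

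*Proof of Theorem 1.* Let $G$ be a gate in the support that depends on at least two arguments. Its multilinear polynomial has degree at least 2. Fix a constant $j$ and put $d=(\deg G)^j$.

Using $j$ sets of $b$ letters, choose a word $u_0$, one letter at a time, whose tree has $G$ at every internal node and no collision. At each step every letter works with probability bounded away from zero, so this succeeds whp. Degrees multiply under composition on disjoint variables, so $[u_0]$ has degree $d$. Let $s_1\cdots s_d$ be one of its monomials of degree $d$, with integer coefficient $\theta\ne0$.

Let $U$ and $W$ each be a concatenation of $d$ new blocks, so that $|U|,|W|\ge k^d$. Let $e$ be a new letter and $x=x_e\sim\pi$. For $v\in UW$ and $u,u'\in U$, define
$$\Theta(v)=\prod_{i=1}^d\big([s_i,v](x)-\mathbb E_\pi[s_i,v]\big),\qquad M(u,u')=\mathbb E_{w\in W}\big[\mathrm{MQ}(u_0uwe)\,\Theta(u'w)\big].$$
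The matrix $M$ is a submatrix of the table multiplied by another matrix, so it suffices to bound its rank from below.

*Off-diagonal entries.* Let $u\ne u'$, and expand $M(u,u')^2$ as an average over $w,w'$. For $w\ne w'$, the four words $uw,uw',u'w,u'w'$ are distinct. Generate their trees from every root in $V(u_0)$.

Suppose there are fewer than $d/2$ collisions. Then fewer than $d$ draws have a value shared with another draw at their level. The first such draw met by a root's trees is used by no other root. So some root $s_i$ meets none of them. The set $V(s_i,u'w)$ is then disjoint from the leaf labels of all the other trees. The $i$-th factor of $\Theta(u'w)$ is centered and independent of all other factors, so this term has expectation zero over $x$.

It follows that $\mathbb EM(u,u')^2\le1/|W|+k^{-d/2+o(1)}$. Diagonal entries have absolute value at most 1, so by Markov's inequality, whp
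$$\|M\|_F^2\le|U|^2k^{-d/2+o(1)}.$$

*The trace.* The number $\mathrm{tr}\,M/|U|$ is the average over $v\in UW$ of $[u_0v](x)\,\Theta(v)$. With probability $1-k^{-1+o(1)}$, the trees for two given distinct words have no collision, and their terms depend on disjoint bits of $x$. By Chebyshev's inequality, whp the average is within $k^{-1/3}$ of its expectation over $x$.

If the trees for $v$ have no collision, the bits $[s,v](x)$, $s\in V(u_0)$, are independent. A monomial of $[u_0]$ then contributes to the expectation only if it contains every $s_i$. By maximality of the degree, only $s_1\cdots s_d$ does so, and the expectation is $\theta\prod_i\mathrm{Var}[s_i,v]$. Whp at most a $k^{-1/2}$ fraction of the $v$ have a collision. Claim 4 now gives $|\mathrm{tr}\,M|\ge|U|k^{-o(1)}$.

Hence $\mathrm{rank}\,M\ge k^{d/2-o(1)}$ whp, and $d$ can be arbitrarily large. □

## 5 Discussion

For the targets of Theorem 1, the observation table has superpolynomially many linearly independent rows. Nevertheless, a fixed polynomial-size part of it determines the automaton, and the automaton can be extracted efficiently. The extraction uses weighted averages of rows, where the $L^*$ family selects a basis of rows. Theorem 1 shows that the published bounds for $NL^*$, $UL^*$ and $AL^*$ are superpolynomial on these targets. It does not show that those algorithms are slow on them.

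The main restriction is the alphabet. When letters are valuations of atomic propositions, as in verification, $O(\log\log k)$ propositions suffice. Some growth is necessary for recovering the whole automaton: if $|\Sigma|\le(\log k)/(2r)$, the coupon collector bound shows that whp some non-initial state is never an argument, so its transitions are invisible. Learning just the language over a fixed alphabet remains open. It would require handling states that are reachable but only partly observable.

Our estimates are asymptotic, and we make no claim about performance at the sizes used in experiments. We also use monotonicity, both to make covariances non-negative and to make all voters lean in the same direction. Extending the result to Boolean automata, whose transitions may use negation, would call for signed votes and, for parity gates, for correlations of higher order.

## References

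[Alon, 2009] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18:3–15, 2009.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

[Angluin and Chen, 2015] D. Angluin and D. Chen. Learning a random DFA from uniform strings and state information. In *ALT*, 2015.

[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

[Angluin *et al.*, 2015] D. Angluin, S. Eisenstat, and D. Fisman. Learning regular languages via alternating automata. In *IJCAI*, 2015.

[Arora *et al.*, 2014a] S. Arora, A. Bhaskara, R. Ge, and T. Ma. Provable bounds for learning some deep representations. In *ICML*, 2014.

[Arora *et al.*, 2014b] S. Arora, R. Ge, and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In *COLT*, 2014.

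[Beimel *et al.*, 2000] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

[Berndt *et al.*, 2017] S. Berndt, M. Liśkiewicz, M. Lutter, and R. Reischuk. Learning residual alternating automata. In *AAAI*, 2017.

[Bollig *et al.*, 2009] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, pp. 1004–1009, 2009.

[Carayol *et al.*, 2024] A. Carayol, P. Duchon, F. Koechlin, and C. Nicaud. Random deterministic automata with one added transition. arXiv:2402.06591, 2024.

[Cheng, 2026] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[Denis *et al.*, 2001] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. In *STACS*, pp. 144–157, 2001.

[Dhayalkar, 2026] S. R. Dhayalkar. Logic-gated time-shared feedforward networks for alternating finite automata: exact simulation and learnability. arXiv:2604.01228, 2026.

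[Evans *et al.*, 2000] W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10(2):410–433, 2000.

[Freund *et al.*, 1997] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Inf. Comput.*, 138(1):23–48, 1997.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[Machta *et al.*, 2011] J. Machta, S. DeDeo, S. Mertens, and C. Moore. Parallel complexity of random Boolean circuits. arXiv:1102.3310, 2011.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

[Tabakov and Vardi, 2005] D. Tabakov and M. Y. Vardi. Experimental evaluation of classical automata constructions. In *LPAR*, 2005.

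[Trakhtenbrot and Barzdin', 1973] B. A. Trakhtenbrot and Ya. M. Barzdin'. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[Valiant, 1984] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 5(3):363–366, 1984.

[van Heerdt *et al.*, 2017] G. van Heerdt, M. Sammartino, and A. Silva. Optimizing automata learning via monads. arXiv:1704.08055, 2017.
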